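\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{framed}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Str}{\mathsf{Stress}}
\newcommand{\SStr}{\mathsf{SStress}}
\newcommand{\Rel}{\mathsf{Energy}}

\begin{document}
\title{The Exact Worst-Case Stress of Euclidean Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Worst-Case Stress}
\institute{}
\maketitle

\begin{abstract}
We determine how large the optimal stress of multidimensional scaling can be on Euclidean data, in every target dimension $k$. The answer is $1/3$ on the line, $1-\pi^2/12$ in the plane, $1/9$ in three dimensions, and in general an explicit quantity asymptotic to $1/(4k)$. Previously it was known only up to a constant factor. Large regular simplices are the hardest inputs. A simple map meets the bound in expectation on every input: center the data, project at random, and restore the norms. Every linear method is strictly worse in the worst case, by a factor tending to $2$. We also find the exact worst-case s-stress, $1/(k+1)$, and the sharp leading constant for the mean squared relative distortion.
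\end{abstract}

\section{Introduction}

\subsection{Background}

The Johnson--Lindenstrauss lemma~\cite{JL} controls the distortion of the worst pair of points, and for that purpose the dimension has to grow with the number of points~\cite{LN,Jain}. Data analysis often works with a fixed target dimension, such as $2$ or $3$ for visualization, and judges an embedding by its average error.

Let $X\subset\R^m$ be a set of $N\geqslant 2$ points and let $f:X\to\R^k$ be any map. Write $d_{xy}=\|x-y\|$ and $\hat d_{xy}=\|f(x)-f(y)\|$. The standard criterion is the normalized \emph{stress}
\begin{align*}
\Str(f)=\frac{\sum_{x\neq y}(\hat d_{xy}-d_{xy})^2}{\sum_{x\neq y}d_{xy}^2}.
\end{align*}
Metric multidimensional scaling (MDS) is the problem of minimizing it, and the minimum equals the square of the optimal stress-1 of Kruskal~\cite{Kruskal}. Two common alternatives are the \emph{s-stress}~\cite{TYL} and the \emph{energy}, or Kamada--Kawai objective~\cite{KK}:
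\begin{align*}
\SStr(f)&=\frac{\sum_{x\neq y}(\hat d_{xy}^2-d_{xy}^2)^2}{\sum_{x\neq y}d_{xy}^4},\\
\Rel(f)&=\frac{1}{N(N-1)}\sum_{x\neq y}\Big(\frac{\hat d_{xy}}{d_{xy}}-1\Big)^2.
\end{align*}
Existing theory leaves three basic gaps.
\begin{itemize}
\item \textbf{Only the rate is known.} The worst-case stress is $\Theta(1/k)$~\cite{BFN,BFL}, which says little when $k=2$. To our knowledge its value has not been determined for any $k$.
\item \textbf{The benefit of nonlinearity is unclear.} Random linear projections already achieve the optimal rate. The rate therefore cannot tell whether MDS has a better guarantee than they do.
\item \textbf{The optimum is hard to analyze.} The objectives are non-convex, and minimizing the energy is NP-hard for general inputs~\cite{DHKLU}. The optimal value is understood for equidistant data, but such data were not known to be the hardest.
\end{itemize}
This paper solves the following problem.
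\begin{framed}
\centering
Find the smallest stress that can be guaranteed for all Euclidean data in dimension $k$, and an efficient embedding that guarantees it.
\end{framed}

\subsection{Related Work}

Bartal, Fandina and Neiman~\cite{BFN} analyzed Gaussian projections under stress, energy and related criteria. Their lower bounds, and those of Bartal, Fandina and Larsen~\cite{BFL}, show that these projections are optimal up to constant factors. Skorski~\cite{Skorski} found the least mean squared error in squared length among random \emph{linear} maps.

For equidistant data, Buja, Logan, Reeds and Shepp~\cite{BLRS} found the limiting optimal configurations; see also Mattner~\cite{Mattner} and, for the plane, the recent treatment in~\cite{DK}. Our lower bound for stress is their inequality. In \emph{non-metric} scaling the dissimilarities may be replaced by a constant, so the equidistant case also gives an upper bound~\cite{LS,LB}. The metric problem allows no such replacement.

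The ingredients of our embeddings have appeared in other roles. Li, Hastie and Church~\cite{LHC} used known norms to improve estimates from random projections. Bri\"et, Oliveira and Vallentin~\cite{BOV} used normalized Gaussian projections and positive definite kernels to round semidefinite programs. Treating a subspace exactly and compressing the residual appears in~\cite{CV} for landmarks and in~\cite{SGD} for principal components.

\subsection{Contribution}

\begin{itemize}
\item \textbf{Exact worst-case stress and s-stress}, for every $k\geqslant1$. The new part is the upper bound: no Euclidean data set is harder than the limit of regular simplices.
\item \textbf{An optimal embedding} for stress that takes $O(Nmk)$ arithmetic operations and computes no pairwise distances. Its analysis also shows that only nearly equidistant data come close to the worst case.
\item \textbf{The sharp constant for energy}, whose worst-case value is $(1+o(1))/(4k)$.
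\item \textbf{A separation from linear maps}, including data-dependent ones such as PCA. Under each of the three criteria, the ratio of the worst-case values tends to $2$.
\end{itemize}

\section{Results}

Let $\tau$ be the first coordinate of a uniform unit vector in $\R^k$, and let $\chi_k$ be the length of a standard Gaussian vector in $\R^k$. Define
\begin{align}
\gamma_k&=\frac{(\E\chi_k)^2}{k}=\frac{2\,\Gamma(\frac{k+1}{2})^2}{k\,\Gamma(\frac k2)^2},&
\mu_k&=\E\sqrt{1-\tau}=\frac{2^{k-3/2}\,\Gamma(\frac k2)^2}{\sqrt\pi\,\Gamma(k-\frac12)},
\end{align}
and
\begin{align}
\sigma_1=\frac13,\qquad \sigma_2=1-\frac{\pi^2}{12},\qquad \sigma_k=1-\mu_k^2\quad(k\geqslant3).
\end{align}
In particular $\sigma_3=1/9$. The odd moments of $\tau$ vanish, $\E\tau^2=\frac1k$ and $\E\tau^4=\frac{3}{k(k+2)}$. Hence the binomial series of $\sqrt{1-\tau}$ gives
\begin{align}\label{eq:mu}
1-\frac1{2k}\leqslant\mu_k\leqslant 1-\frac1{8k}-\frac{15}{128k(k+2)}.
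\end{align}
It also gives $\mu_k=1-\frac1{8k}+O(k^{-2})$, so that $\sigma_k=\frac1{4k}+O(k^{-2})$.

\subsection{Sharp Bounds}

\begin{theorem}[Worst-Case Stress]\label{thm:main}
Let $k\geqslant1$. Let $X$ range over finite Euclidean sets of any size $N\geqslant2$ and any dimension, and let $f$ range over all maps $X\to\R^k$. Then
\begin{align}
\sup_X\inf_f\Str(f)&=\sigma_k,\\
\sup_X\inf_f\SStr(f)&=\frac1{k+1},\\
\sigma_k\leqslant\sup_X\inf_f\Rel(f)&\leqslant\frac{1+O(k^{-1/3})}{4k}.
\end{align}
The regular simplex with $N$ vertices attains each lower bound up to an additive $1/(N-1)$.
\end{theorem}

For energy we obtain only the leading term, and we do not know whether the exact value is $\sigma_k$.

The corresponding values for linear maps follow from the singular value argument of~\cite{Skorski}. The second value below is the one found there for random matrices.

\begin{proposition}[Linear Maps]\label{prop:linear}
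Let $k<m$. Restrict $X$ to $\R^m$ and $f$ to linear maps, which may depend on $X$. Then the worst-case stress and energy both equal $1-\gamma_k/\gamma_m$, and the worst-case s-stress equals $\frac{2(m-k)}{m(k+2)}$.
\end{proposition}

As $m\to\infty$ these values tend to $1-\gamma_k=\frac1{2k}+O(k^{-2})$ and $\frac2{k+2}$.

\subsection{Matching Construction}

Let $G$ be an $\ell\times m$ matrix of independent standard Gaussians. The \emph{norm-restoring projection} to $\R^\ell$ is
\begin{align}
\Phi_\ell(x)=\|x\|\,\frac{Gx}{\|Gx\|},\qquad \Phi_\ell(0)=0.
\end{align}
The same $G$ is used for all points. The map depends on the choice of origin, and each criterion needs its own choice.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a finite set $X\subset\R^m$ and a dimension $k\geqslant1$.}
$o\gets$ the mean of $X$\;
$r\gets\sqrt2$ if $k=1$; \ $r\gets\pi/\sqrt8$ if $k=2$; \ $r\gets\mu_k$ if $k\geqslant3$\;
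\Return $f(x)=$ the first $k$ coordinates of $r\,\Phi_{\max(k,3)}(x-o)$
\caption{Embedding for stress.}\label{alg:stress}
\end{algorithm}
\smallskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a finite set $X\subset\R^m$ and a dimension $k\geqslant1$.}
$o\gets$ the minimizer of the convex function $z\mapsto\sum_{x\in X}\|x-z\|^3$\;
\Return $f(x)=\sqrt{k/(k+1)}\;\Phi_k(x-o)$
\caption{Embedding for s-stress.}\label{alg:sstress}
\end{algorithm}
\smallskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a finite set $X\subset\R^m$ and a dimension $k\geqslant12$.}
$L\gets\lceil k^{2/3}\rceil$; draw $J$ uniformly from $\{0,\ldots,L-1\}$\;
draw landmarks $z_0,\ldots,z_J$ independently and uniformly from $X$\;
$V\gets$ their affine hull; \ $P\gets$ the nearest-point projection onto $V$\;
\Return $f(x)=\big(Px,\ \Phi_{k-L}(x-Px)\big)$, with $V$ placed isometrically in $\R^L$
\caption{Embedding for energy.}\label{alg:energy}
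\end{algorithm}
\medskip

For independent uniform $x,y\in X$, put $\Delta(X)=\Var[d_{xy}]/\E[d_{xy}^2]$. This measures how far $X$ is from a large equidistant set.

\begin{theorem}[Guarantees of the Embeddings]\label{thm:alg}
For every finite $X\subset\R^m$ with $N\geqslant2$:
\begin{enumerate}
\item[(a)] \Cref{alg:stress} satisfies $\E\,\Str(f)\leqslant\sigma_k-\Delta(X)/(1200k)$.
\item[(b)] \Cref{alg:sstress} satisfies $\E\,\SStr(f)\leqslant1/(k+1)$.
\item[(c)] \Cref{alg:energy} satisfies $\E\,\Rel(f)\leqslant(1+Ck^{-1/3})/(4k)$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part (a) immediately identifies the hard inputs.

\begin{corollary}[Hard Inputs Are Nearly Equidistant]
If every map $X\to\R^k$ has stress at least $\sigma_k-\delta$, then $\Delta(X)\leqslant1200k\delta$.
\end{corollary}

\subsection{Numerical Comparison}

\Cref{tab:comparison} compares \Cref{thm:main} with the best linear guarantees for unrestricted $m$. The latter are those of an optimally scaled Gaussian projection.

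\begin{table}[h]
\centering
\setlength{\tabcolsep}{5pt}
\caption{Worst-case values, rounded to three decimals.}\label{tab:comparison}
\begin{tabular}{lcccccc}
\toprule
$k$ & $1$ & $2$ & $3$ & $4$ & $10$ & large\\
\midrule
stress, linear maps & 0.363 & 0.215 & 0.151 & 0.116 & 0.049 & $\sim1/(2k)$\\
stress, all maps & 0.333 & 0.178 & 0.111 & 0.078 & 0.027 & $\sim1/(4k)$\\
\midrule
s-stress, linear maps & 0.667 & 0.500 & 0.400 & 0.333 & 0.167 & $\sim2/k$\\
s-stress, all maps & 0.500 & 0.333 & 0.250 & 0.200 & 0.091 & $\sim1/k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

The usual analysis of a random projection bounds the error of each pair separately. That does not suffice here, because restoring the norms can \emph{increase} the error of a pair at an acute angle. We instead bound the excess error by a kernel whose sum over all pairs is nonpositive.

For vectors $x,y$ write $a=\|x\|$, $b=\|y\|$ and $t=\langle x,y\rangle/(ab)$. Let $c_t$ be the cosine of the angle between $Gx$ and $Gy$. Its law depends only on $t$ and the number of rows of $G$. If $ab=0$ we set $t=0$; every term containing $c_t$ then has coefficient zero. We have
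\begin{align}\label{eq:split}
\begin{split}
\|x-y\|^2&=(a-b)^2+2ab(1-t),\\
\|\Phi(x)-\Phi(y)\|^2&=(a-b)^2+2ab(1-c_t).
\end{split}
\end{align}
View both right-hand sides as squared lengths of vectors in $\R^2$. The triangle inequality then gives, for $r\geqslant0$,
\begin{multline}\label{eq:reduce}
\big(\|x-y\|-r\|\Phi(x)-\Phi(y)\|\big)^2\\
\leqslant(1-r)^2(a-b)^2+2ab\big(\sqrt{1-t}-r\sqrt{1-c_t}\big)^2.
\end{multline}
This leaves a problem in the single variable $t$. We handle it through a change of variables in Fisher's density of the sample correlation~\cite{Fisher}, which produces a latent variable whose law does not depend on $t$.

\begin{lemma}[Parametrizing the Projected Cosine]\label{lem:cos}
Let $G$ have $k\geqslant3$ rows and let $|t|<1$. Let $T$ be a standard Gaussian divided by an independent $\chi_k$, and put
\begin{gather*}
u=\frac1{\sqrt{1+T^2}},\qquad v=\frac{ut}{\sqrt{1-(1-u^2)t^2}},\\
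j(v)=\frac1{\mu_k}\,\E_\tau\sqrt{(1-\tau)(1+v\tau)}.
\end{gather*}
Then $c_t$ can be coupled with $T$ so that
\begin{align}\label{eq:cond}
\E[c_t\mid T]=v,\qquad \E\big[\sqrt{1-c_t}\mid T\big]=\mu_k\,j(v)\sqrt{1-v}.
\end{align}
Moreover, $u\leqslant\sqrt{(1-v)/(1-t)}\leqslant1/u$ and $|1-j(v)|\leqslant\frac{3|t|}{2(2k-1)}$.
\end{lemma}

The next estimate is the main step. Its linear term is removed by centering, and its cubic term by positive definiteness.

\begin{lemma}[Cubic Majorant]\label{lem:cubic}
Let $G$ have $k\geqslant3$ rows. There are $\beta\in\R$ and $\lambda\geqslant0$, depending only on $k$, such that for all $t\in[-1,1]$
\begin{align}
\E\big(\sqrt{1-t}-\mu_k\sqrt{1-c_t}\big)^2\leqslant\sigma_k(1-t)+\beta t-\lambda t^3-\frac{t^2}{150k}.
\end{align}
\end{lemma}

The energy weights a pair by $d_{xy}^{-2}$, which destroys this cancellation. Random landmarks take its place.

\begin{lemma}[Landmarks Decorrelate Residuals]\label{lem:land}
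Let $P$ be as in \Cref{alg:energy}, and let $(x,y)$ be an independent uniform pair of distinct points of $X$. Let $a,b,t$ be the norms and the cosine of $x-Px$ and $y-Py$, and put $w=2ab(1-t)/d_{xy}^2$. Then $0\leqslant w\leqslant1$ and $\E[w|t|]=O(L^{-1/2})$, with an absolute constant.
\end{lemma}

The lower bound uses the following known inequality.

\begin{lemma}[Mean Distance Inequality~\cite{BLRS}]\label{lem:blrs}
If $Y,Y'$ are i.i.d.\ in $\R^k$ with finite second moment, then
$(\E\|Y-Y'\|)^2\leqslant(1-\sigma_k)\,\E\|Y-Y'\|^2$.
\end{lemma}

All four lemmas are proved in the appendix. We also use Watson's inequality $\Gamma(z+1)^2\geqslant(z+\frac14)\Gamma(z+\frac12)^2$ for $z\geqslant0$~\cite{Watson}. At $z=\frac{k-1}2$ it reads
\begin{align}\label{eq:gamma}
\gamma_k\geqslant1-\frac1{2k}.
\end{align}

\section{Proofs}

\subsection{Proof of \Cref{thm:main}}

The upper bounds follow from \Cref{thm:alg}. For energy with $k<12$, a constant map suffices.

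For the lower bounds, let $X$ be the regular simplex with $N$ vertices and unit edges. Then $\Str=\Rel$. A constant map has value $1$ under every criterion, so let $f$ be nonconstant. Let $Y,Y'$ be the images of two independent uniform vertices. For $p\in\{1,2\}$, optimizing the scale of $f$ gives
\begin{align}\label{eq:simplex}
\frac1{N(N-1)}\sum_{x\neq y}(\hat d_{xy}^{\,p}-1)^2\geqslant1-\frac N{N-1}\cdot\frac{(\E\|Y-Y'\|^p)^2}{\E\|Y-Y'\|^{2p}}.
\end{align}
For $p=1$, \Cref{lem:blrs} shows that this is at least $\sigma_k-\frac1{N-1}$.

For $p=2$, center $Y$ and let $\Sigma$ be its covariance matrix. Then $\E\|Y-Y'\|^2=2\operatorname{tr}\Sigma$, and
\begin{align*}
\E\|Y-Y'\|^4=2\E\|Y\|^4+2(\operatorname{tr}\Sigma)^2+4\operatorname{tr}(\Sigma^2)\geqslant4\Big(1+\frac1k\Big)(\operatorname{tr}\Sigma)^2.
\end{align*}
So the right-hand side of \eqref{eq:simplex} is at least $\frac1{k+1}-\frac1{N-1}$. \qed

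\subsection{Proof of \Cref{prop:linear}}

Let $e$ be uniform on the unit sphere of $\R^m$ and let $p\in\{1,2\}$. Following~\cite{Skorski}, if a $k\times m$ matrix $M$ has singular values $s_i$, then $\|Me\|^2$ is distributed as $\sum_{i\leqslant k}s_i^2Z_i$, where $Z\sim\mathsf{Dirichlet}(\frac12\mathbf1_m)$. The function $z\mapsto(z^{p/2}-1)^2$ is convex. Hence $\E(\|Me\|^p-1)^2$ is convex and symmetric in $(s_i^2)$, and is minimized when all $s_i$ are equal. Optimizing their common value gives the minimum
\begin{align}\label{eq:linear}
1-\frac{(\E\xi^p)^2}{\E\xi^{2p}},\qquad \xi^2\sim\mathsf{Beta}\Big(\frac k2,\frac{m-k}2\Big).
\end{align}
This equals $1-\gamma_k/\gamma_m$ for $p=1$ and $\frac{2(m-k)}{m(k+2)}$ for $p=2$.

For a linear map, each criterion has the form $\int(\|Me\|^p-1)^2\,d\nu_X(e)$. Here $\nu_X$ is a probability measure on the directions $(x-y)/d_{xy}$, with weights proportional to $d_{xy}^2$, $d_{xy}^4$ or $1$. Composing the optimal $M$ with a uniform random rotation therefore achieves \eqref{eq:linear} in expectation on every $X$.

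Conversely, let $X$ consist of $N\to\infty$ independent standard Gaussian points. By the law of large numbers for U-statistics, $\nu_X$ almost surely converges weakly to the uniform measure. After optimal scaling, the criterion equals
\begin{align*}
1-\Big(\int\|Me\|^p\,d\nu_X\Big)^2\Big/\int\|Me\|^{2p}\,d\nu_X.
\end{align*}
By equicontinuity, both integrals converge uniformly on the compact set $\|M\|_F=1$, and their limits are positive there. So the minimum over $M$ converges to \eqref{eq:linear}. \qed

\subsection{Proof of \Cref{thm:alg}}

In parts (a) and (b) we translate the data so that $o=0$, and let $x,y$ be independent and uniform in $X$. Pairs with $x=y$ contribute nothing to the numerator or the denominator of either criterion.

\subsubsection{Stress for $k\geqslant3$.}
Write $\mu=\mu_k$. Apply \eqref{eq:reduce} with $r=\mu$, and then \Cref{lem:cubic}. Using \eqref{eq:split} and $\sigma_k-(1-\mu)^2=2\mu(1-\mu)$, we obtain for every pair
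\begin{multline}\label{eq:pair}
\E_G(\hat d_{xy}-d_{xy})^2\leqslant\sigma_kd_{xy}^2+2\beta\,abt-2\lambda\,abt^3\\
-2\mu(1-\mu)(a-b)^2-\frac{2abt^2}{150k}.
\end{multline}
Now average over $x,y$. With $\bar x=x/\|x\|$ and $\bar0=0$,
\begin{align*}
\E[abt]=\|\E x\|^2=0,\qquad \E[abt^3]=\big\|\E\big[\|x\|\,\bar x^{\otimes3}\big]\big\|^2\geqslant0.
\end{align*}
By \eqref{eq:mu}, $2\mu(1-\mu)\geqslant\frac5{24k}\geqslant\frac1{150k}$. Therefore
\begin{align}\label{eq:avg}
\E(\hat d_{xy}-d_{xy})^2\leqslant\sigma_k\,\E d_{xy}^2-\frac{\E[(a-b)^2+2abt^2]}{150k}.
\end{align}
This already gives $\E\,\Str(f)\leqslant\sigma_k$.

To bound the last term, let $a_0=\E a$. Since $d_{xy}^2-(a^2+b^2)=-2abt$ and $a^2+b^2\geqslant2ab$,
\begin{align*}
\big(d_{xy}-\sqrt{a^2+b^2}\big)^2\leqslant2abt^2.
\end{align*}
Also $(\sqrt{a^2+b^2}-\sqrt2a_0)^2\leqslant(a-a_0)^2+(b-a_0)^2$, and the right-hand side has mean $\E(a-b)^2$. Hence
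\begin{align*}
\Var[d_{xy}]\leqslant\E(d_{xy}-\sqrt2a_0)^2\leqslant2\,\E[(a-b)^2+2abt^2].
\end{align*}
Together with \eqref{eq:avg}, this gives $\E\,\Str(f)\leqslant\sigma_k-\Delta(X)/(300k)$.

\subsubsection{Stress for $k=1,2$.}
Let $\xi$ be the length of the first $k$ coordinates of a uniform unit vector in $\R^3$. Then $\E\xi^2=k/3$, while $\E\xi=1/2$ for $k=1$ and $\E\xi=\pi/4$ for $k=2$. Put $\alpha=\E\xi/\E\xi^2$ and $\rho=(\E\xi)^2/\E\xi^2$, so that $\rho=3/4$ and $\rho=3\pi^2/32$ respectively. Since $\mu_3=\sqrt8/3$, the scale in \Cref{alg:stress} is $r=\alpha\mu_3$.

Fix a pair, and let $D$ be its distance under the three-dimensional embedding $\mu_3\Phi_3$. The law of $\Phi_3$ is invariant under rotations of $\R^3$. So $\hat d_{xy}$ is distributed as $\alpha\xi D$, with $\xi$ independent of $D$, and
\begin{align*}
\E_\xi(d_{xy}-\alpha\xi D)^2=(1-\rho)\,d_{xy}^2+\rho\,(d_{xy}-D)^2.
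\end{align*}
The case $k=3$ now yields
\begin{align*}
\E\,\Str(f)\leqslant1-\frac89\rho-\frac{\rho\,\Delta(X)}{900}\leqslant\sigma_k-\frac{\Delta(X)}{1200}.
\end{align*}

\subsubsection{S-Stress.}
Let $h=\frac1{k+1}$, $d=d_{xy}$ and $D=\|\Phi_k(x)-\Phi_k(y)\|$. We have the identity
\begin{align*}
\big(d^2-(1-h)D^2\big)^2=hd^4+(1-h)\big[(d^2-D^2)^2-hD^4\big].
\end{align*}
By \eqref{eq:split}, $d^2-D^2=2ab(c_t-t)$ and $D^2\geqslant2ab(1-c_t)\geqslant0$. Thus
\begin{align}\label{eq:ss}
\E_G(d_{xy}^2-\hat d_{xy}^2)^2\leqslant hd^4+4(1-h)a^2b^2\Lambda(t),
\end{align}
where
\begin{align*}
\Lambda(t)&=\E(c_t-t)^2-h\,\E(1-c_t)^2\\
&=(1-h)\Big(\E c_t^2-\frac1k\Big)+t^2+2(h-t)\,\E c_t.
\end{align*}

Let $g,g'$ be standard Gaussian vectors in $\R^k$ with correlation $t$. For a square-integrable vector-valued $F$, the Hermite expansion writes $\E\langle F(g),F(g')\rangle$ as a power series in $t$ with nonnegative coefficients summing to $\E\|F(g)\|^2$. Apply this to the odd function $\bar g=g/\|g\|$, whose linear coefficient is $\|\E[\bar g g^T]\|_F^2=\gamma_k$, and to the even function $\bar g\otimes\bar g$. We get
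\begin{align*}
\E c_t=\gamma_kt+q(t),\qquad \E c_t^2\leqslant\frac1k+\Big(1-\frac1k\Big)t^2,
\end{align*}
where $q$ is odd and $0\leqslant q(t)\leqslant(1-\gamma_k)t^3$ on $[0,1]$.

The product $2(h-t)q(t)$ is nonpositive outside $[0,h]$, and at most $(1-\gamma_k)h^2t^2/2$ inside. Hence
\begin{align*}
\Lambda(t)\leqslant2h\gamma_kt+t^2\Big[2(1-\gamma_k)-2h+\frac{(1-\gamma_k)h^2}2\Big].
\end{align*}
The bracket is negative for $k=1$, since $\gamma_1=2/\pi$. For $k\geqslant2$, \eqref{eq:gamma} bounds it by $-\frac{k-1}{k(k+1)}+\frac1{4k(k+1)^2}<0$. So $\Lambda(t)\leqslant2h\gamma_kt$.

The optimality condition for $o$ is $\E[\|x\|x]=0$. Therefore $\E[a^2b^2t]=\|\E[\|x\|x]\|^2=0$, and averaging \eqref{eq:ss} proves (b).

\subsubsection{Energy.}
Let $\ell=k-L\geqslant5$, and use \Cref{lem:cos} in dimension $\ell$. With $A=\sqrt{1-t}$ and $B=\sqrt{1-v}$,
\begin{align*}
\E\big(\sqrt{1-t}-\sqrt{1-c_t}\big)^2
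&=\E\big[(A-B)^2+2AB(1-\mu_\ell\,j(v))\big]\\
&\leqslant(1-t)\,\E\Big[\Big(\frac1u-1\Big)^2+\frac1u\Big(2(1-\mu_\ell)+\frac{3|t|}{2\ell-1}\Big)\Big].
\end{align*}
We have $0\leqslant1/u-1\leqslant T^2/2$, with $\E T^2=\frac1{\ell-2}$ and $\E T^4=\frac3{(\ell-2)(\ell-4)}$. So the bound is at most
\begin{align}\label{eq:rel}
(1-t)\Big[\frac1{4\ell}+O(\ell^{-2})+O(|t|/\ell)\Big].
\end{align}
By continuity this extends to $t=\pm1$.

Fix the landmarks and a pair $x\neq y$, and take $a,b,t,w$ as in \Cref{lem:land}. Then $d_{xy}^2$ and $\hat d_{xy}^2$ are the two expressions in \eqref{eq:split}, each increased by $\|Px-Py\|^2$. The triangle inequality gives $(\hat d_{xy}-d_{xy})^2\leqslant2ab(\sqrt{1-t}-\sqrt{1-c_t})^2$. By \eqref{eq:rel} and $w\leqslant1$,
\begin{align*}
\E_G\Big(\frac{\hat d_{xy}}{d_{xy}}-1\Big)^2\leqslant\frac1{4\ell}+O(\ell^{-2})+O(w|t|/\ell).
\end{align*}
By \Cref{lem:land}, the average over pairs and landmarks is at most
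\begin{align*}
\frac{1+O(L/k)+O(L^{-1/2})}{4k}.
\end{align*}
With $L=\lceil k^{2/3}\rceil$ this proves (c). \qed

\appendix

\section{Proofs}

In the first two proofs we write $\mu=\mu_k$ and $\kappa=\frac1{2k-1}$, and
\begin{align*}
A=\sqrt{1-t},\qquad B=\sqrt{1-v},\qquad R=\sqrt{1-(1-u^2)t^2}.
\end{align*}

\subsection{Proof of \Cref{lem:cos}}

Let $\omega$ be the law of $\tau$. Its density is proportional to $(1-\tau^2)^{(k-3)/2}$. Let $g,g'$ be standard Gaussian vectors in $\R^k$ with correlation $t$, and let $c$ be their cosine. Write $\|g\|=\sqrt s\,e^{\theta/2}$ and $\|g'\|=\sqrt s\,e^{-\theta/2}$. By polar coordinates, the law of $(s,\theta,c)$ is proportional to
\begin{align*}
s^{k-1}\exp\Big(-\frac{s(\cosh\theta-tc)}{1-t^2}\Big)\,ds\,d\theta\,\omega(dc).
\end{align*}
Integrating out $s$ leaves a multiple of $(\cosh\theta-tc)^{-k}\,d\theta\,\omega(dc)$.

Put $v=t/\cosh\theta$ and substitute $c=\frac{\tau+v}{1+v\tau}$. Then
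\begin{align*}
1-vc=\frac{1-v^2}{1+v\tau},\qquad \omega(dc)=\frac{(1-v^2)^{(k-1)/2}}{(1+v\tau)^{k-1}}\,\omega(d\tau).
\end{align*}
So the joint law is proportional to
\begin{align*}
\frac{\cosh\theta\,d\theta}{(\cosh^2\theta-t^2)^{(k+1)/2}}\cdot(1+v\tau)\,\omega(d\tau),
\end{align*}
and the second factor is a probability measure for each $\theta$.

Define $T$ by $\sinh\theta=T\sqrt{1-t^2}$. Its density is proportional to $(1+T^2)^{-(k+1)/2}$, which is the required law. Also $v=t/\sqrt{1+(1-t^2)T^2}=ut/R$, as stated. Integrating $c$ and $\sqrt{1-c}=\sqrt{(1-v)(1-\tau)/(1+v\tau)}$ against $(1+v\tau)\,\omega(d\tau)$ gives \eqref{eq:cond}.

Since $u\leqslant R\leqslant1$, the number $v$ has the sign of $t$, and
\begin{align}\label{eq:v}
u|t|\leqslant|v|\leqslant|t|,\qquad 1-v^2=\frac{1-t^2}{R^2}.
\end{align}
For $t>0$ we have $B\geqslant A$ and
\begin{align*}
\frac{u^2B^2}{A^2}=\frac{v^2}{t^2}\cdot\frac{1+t}{1+v}\leqslant\frac{v+vt}{t+vt}\leqslant1.
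\end{align*}
For $t\leqslant0$ we have $A^2\geqslant B^2\geqslant1+u|t|\geqslant u^2A^2$. In both cases $u\leqslant B/A\leqslant1/u$.

Let $\widetilde\E$ denote expectation under the probability measure $\mu^{-1}\sqrt{1-\tau}\,\omega(d\tau)$, so that $j(v)=\widetilde\E\sqrt{1+v\tau}$. Under this measure $\frac{1-\tau}2\sim\mathsf{Beta}(\frac k2,\frac{k-1}2)$. Hence
\begin{align}\label{eq:tilt}
\widetilde\E\tau=-\kappa,\qquad \widetilde\E\tau^2=\frac{4k-1}{4k^2-1}\leqslant2\kappa.
\end{align}
For $z\geqslant-1$ we have the identity
\begin{align}\label{eq:sqrt}
\sqrt{1+z}=1+\frac z2-\frac{z^2}{2(1+\sqrt{1+z})^2}.
\end{align}
It gives $|1-j(v)|\leqslant\kappa|v|/2+\kappa v^2\leqslant\frac32\kappa|t|$. \qed

\subsection{Proof of \Cref{lem:cubic}}

By continuity we may assume $0<|t|<1$. By \eqref{eq:cond},
\begin{align}\label{eq:W}
\E\big(\sqrt{1-t}-\mu\sqrt{1-c_t}\big)^2=\sigma_k(1-t)-\mu^2\,\E W,
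\end{align}
where $W=2(j(v)-1)AB-(A-B)^2$. We bound $\E W$ from below.

\subsubsection{Constants.}
Since $u^2\sim\mathsf{Beta}(\frac k2,\frac12)$, we have $\E u=\gamma_k$ and $\E u^2=\frac k{k+1}$. Define
\begin{align*}
H=\frac{\kappa\,\E u^2}2,\qquad \varepsilon=\E(1-u)^2=\frac{2k+1}{k+1}-2\gamma_k,\qquad \eta=\frac H2-\frac{5\varepsilon}8.
\end{align*}
We claim that $\eta\geqslant\frac1{100k}$.
\begin{itemize}
\item For $k=3$ we have $\gamma_3=\frac8{3\pi}$, $H=\frac3{40}$ and $\varepsilon<0.0524$, so $\eta>0.0047$.
\item For $k=4$ we have $\gamma_4=\frac{9\pi}{32}$, $H=\frac2{35}$ and $\varepsilon<0.0329$, so $\eta>0.008$.
\item For $k\geqslant5$, \eqref{eq:gamma} gives $\varepsilon\leqslant\frac1{k(k+1)}$, so $k\eta\geqslant\frac{2k^2-10k+5}{8(k+1)(2k-1)}\geqslant\frac1{100}$.
\end{itemize}

\subsubsection{The Case $t>0$.}
The coefficients of degree at least $2$ in the series of $\sqrt{1+z}$ are at most $1/8$ in absolute value. By \eqref{eq:tilt} and $|\tau|\leqslant1$,
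\begin{align*}
2(1-j(v))\leqslant\kappa v+\frac{\kappa v^2}{2(1-v)}=\frac{\kappa v(1-v/2)}{B^2}.
\end{align*}
By \eqref{eq:v}, $A/B\leqslant R$, and so $vA/B\leqslant ut$. Using also $v\geqslant ut$, we get
\begin{align}\label{eq:pos}
2(1-j(v))AB\leqslant\kappa ut\Big(1-\frac v2\Big)\leqslant\kappa ut-\frac{\kappa u^2t^2}2.
\end{align}

Next, \eqref{eq:v} gives $t^2-v^2=t^2(1-u^2)(1-v^2)$. Since $t(1+v)\leqslant t+v$, it follows that $t-v\leqslant t(1-u)(1+u)B^2$. From $B\leqslant1$ and $uB\leqslant A$ we have $(1+u)B^2\leqslant A+B$. Hence
\begin{align*}
0\leqslant B-A=\frac{t-v}{A+B}\leqslant(1-u)t.
\end{align*}
Combine this with \eqref{eq:pos}, and use $H-\varepsilon=2\eta+\varepsilon/4$ and $t^2\geqslant t^3$:
\begin{align}\label{eq:goal}
\E W+\kappa\gamma_kt\geqslant(H-\varepsilon)t^2\geqslant\eta t^2+\Big(\eta+\frac\varepsilon4\Big)t^3.
\end{align}

\subsubsection{The Case $t<0$.}
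By \eqref{eq:tilt} and \eqref{eq:sqrt}, for $z\in[0,1]$,
\begin{align*}
j(-z)=1+\frac{\kappa z}2-z^2K(z),\qquad K(z)=\widetilde\E\,\frac{\tau^2}{2(1+\sqrt{1-z\tau})^2}.
\end{align*}
The integrand is a decreasing convex function of the concave function $\sqrt{1-z\tau}$, so $K$ is convex.

At one endpoint, $K(0)=\widetilde\E\tau^2/8\leqslant\kappa/4$. At the other, $j(-1)=1/\mu$ gives $K(1)=1+\kappa/2-1/\mu$. Since $16(k+2)\leqslant5(8k-3)$, \eqref{eq:mu} implies $\mu\leqslant1-\frac1{8k-3}$, that is, $1/\mu\geqslant1+\kappa/4$. So $K(1)\leqslant\kappa/4$, and by convexity $K\leqslant\kappa/4$ on $[0,1]$.

Take $z=|v|$. Then $2(j(v)-1)\geqslant\kappa z(1-z/2)\geqslant0$ and $AB\geqslant B^2=1+z$. Therefore
\begin{align*}
2(j(v)-1)AB\geqslant\kappa\Big(z+\frac{z^2(1-z)}2\Big).
\end{align*}
The right-hand side is increasing on $[0,1]$, and $z\geqslant u|t|$. So it is at least $\kappa u|t|+\kappa u^2t^2(1-|t|)/2$. Moreover,
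\begin{align*}
0\leqslant A-B=\frac{|t|-z}{A+B}\leqslant\frac{(1-u)|t|}2.
\end{align*}
It follows that
\begin{align*}
\E W+\kappa\gamma_kt-\Big(\eta+\frac\varepsilon4\Big)t^3\geqslant t^2\Big[H(1-|t|)-\frac\varepsilon4+\Big(\eta+\frac\varepsilon4\Big)|t|\Big].
\end{align*}
The bracket is affine in $|t|$. It equals $2\eta+\varepsilon$ at $0$ and $\eta$ at $1$, so it is at least $\eta$. Thus the outer inequality of \eqref{eq:goal} holds for $t<0$ too.

\subsubsection{Conclusion.}
Insert that inequality in \eqref{eq:W}, and take $\beta=\mu^2\kappa\gamma_k$ and $\lambda=\mu^2(\eta+\varepsilon/4)$. By \eqref{eq:mu}, $\mu\geqslant5/6$, so $\mu^2\eta\geqslant\frac1{150k}$. \qed

\subsection{Proof of \Cref{lem:land}}

The bound $0\leqslant w\leqslant1$ follows from $d_{xy}^2=\|Px-Py\|^2+(a-b)^2+2ab(1-t)$. At the cost of a factor $2$, we may take $x,y$ independent and set $w=0$ when $x=y$.

Draw a sequence $z_0,\ldots,z_L$ of landmarks, and let $V_i$ be the affine hull of $z_0,\ldots,z_i$. Let $\rho_i(y)$ be the distance from $y$ to $V_i$. Let $t_i(x,y)$ be the cosine between the residuals of $x$ and $y$ with respect to $V_i$. One step of Gram--Schmidt gives
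\begin{align}\label{eq:gs}
\rho_{i+1}(y)^2=\rho_i(y)^2\big(1-t_i(z_{i+1},y)^2\big).
\end{align}
Define
\begin{align*}
\Psi_i&=\E\Big[\min\Big(1,\frac{\rho_i(y)^2}{d_{xy}^2}\Big)\mathbf1\{x\neq y\}\Big]\in[0,1],\\
h_i(y)&=\E_x\Big[\frac{\rho_i(y)^2}{d_{xy}^2}\,\mathbf1\{x\neq y,\ \rho_i(y)\leqslant d_{xy}\}\Big].
\end{align*}
The landmark $z_{i+1}$ is an independent copy of $x$, so \eqref{eq:gs} implies
\begin{align}\label{eq:drop}
\Psi_i-\Psi_{i+1}\geqslant\E\big[h_i(y)\,\E_x[t_i(x,y)^2]\big].
\end{align}

Condition on $J=i$, so that $a=\rho_i(x)$ and $b=\rho_i(y)$. If $x\neq y$ and $a,b\leqslant d_{xy}$, then $w\leqslant4b/d_{xy}$. By Cauchy--Schwarz in $x$, Jensen's inequality and \eqref{eq:drop}, these pairs contribute at most $4\sqrt{\Psi_i-\Psi_{i+1}}$ to $\E[w|t|]$.

If $b>d_{xy}$, then $x$ is strictly closer to $y$ than each of $z_0,\ldots,z_i$. By exchangeability this has probability at most $1/(i+2)$. The same holds for $a>d_{xy}$. Averaging over $i$ and applying Cauchy--Schwarz again,
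\begin{align*}
\E[w|t|]\leqslant\frac1L\sum_{i=0}^{L-1}\Big(4\sqrt{\Psi_i-\Psi_{i+1}}+\frac2{i+2}\Big)\leqslant\frac4{\sqrt L}+\frac{2\ln(L+1)}L.
\end{align*}
This is $O(L^{-1/2})$. \qed

\subsection{Proof of \Cref{lem:blrs}}

We include a short proof for completeness. Euclidean distance has negative type: for i.i.d.\ $Z,Z'$ independent of $Y,Y'$,
\begin{align}\label{eq:neg}
\E\|Y-Y'\|\leqslant2\,\E\|Y-Z\|-\E\|Z-Z'\|.
\end{align}
On the line, the difference between the two sides is $2\int(F_Y-F_Z)^2$, where $F_Y,F_Z$ are the distribution functions. The general case follows by averaging over one-dimensional projections. We may assume that $Y$ is centered and nonconstant.

For $k=1$, scale so that $\E Y^2=\frac13$, and let $Z$ be uniform on $[-1,1]$. Then $\E|y-Z|\leqslant(1+y^2)/2$ for all $y$, and $\E|Z-Z'|=\frac23$. By \eqref{eq:neg}, $\E|Y-Y'|\leqslant\frac23$. Since $\E|Y-Y'|^2=\frac23$, the claim follows.

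For $k=2$, let $e$ be uniform on the unit circle. The case $k=1$ and Jensen's inequality give
\begin{align*}
\E\|Y-Y'\|=\frac\pi2\,\E|\langle Y-Y',e\rangle|\leqslant\frac\pi2\Big(\frac23\cdot\frac12\,\E\|Y-Y'\|^2\Big)^{1/2}.
\end{align*}

For $k\geqslant3$, scale so that $\E\|Y\|^2=1$, and let $Z$ be uniform on the unit sphere. Write $\E\|y-Z\|=U(\|y\|)$. The Laplacian of this function of $y$ is $(k-1)\E\|y-Z\|^{-1}$, which is superharmonic because $k\geqslant3$. Its average over the ball of radius $r$ about the origin is therefore nonincreasing in $r$. By the divergence theorem that average equals $kU'(r)/r$, so $z\mapsto U(\sqrt z)$ is concave.

Jensen's inequality now gives $\E\|Y-Z\|\leqslant U(1)=\E\|Z-Z'\|=\sqrt2\,\mu_k$. By \eqref{eq:neg}, $\E\|Y-Y'\|\leqslant\sqrt2\,\mu_k$. Since $\E\|Y-Y'\|^2=2$, the claim follows. \qed

\end{document}
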